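# A short proof of the convex hull results for the warehouse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the warehouse problem a single product is bought, stored and sold, with a constant storage capacity $B$ and an initial stock $S$, where $0<S<B$. Wolsey and Yaman described the convex hulls of three variants with fixed costs by means of an inductive Fourier–Motzkin elimination. We give a short, self-contained proof of all three descriptions. A point satisfying the inequalities is written as the mean of a random feasible plan, built in one forward pass by the rule that the stock should leave its initial level as early as possible. The proof uses no projection and no prior knowledge of the extreme points.

*Keywords:* Warehouse problem; Convex hull; Unit flow; Randomized rounding; Flow cover inequalities

## 1. Introduction

The warehouse problem of Cahn [1] asks for the most profitable way to trade one product over $n$ periods. The warehouse holds at most $B$ units and initially contains $S$ units, where $0<S<B$. In period $t$ one first sells $y_t\ge 0$ units from stock and then buys $x_t\ge 0$ units.

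We write $D=B-S$ for the initial free space, $[n_1,n_2]=\{n_1,\dots,n_2\}$, and $v_{ut}=\sum_{i=u}^t v_i$ for a vector $v$. Empty sums are zero, and $r^+=\max\{r,0\}$. The stock at the end of period $t$ is $s_t=S+x_{1t}-y_{1t}$, so the requirements $s_t\le B$ and $y_t\le s_{t-1}$ read

$$x_{1t}\le D+y_{1t},\qquad y_{1t}\le S+x_{1,t-1}\qquad t\in[1,n].\tag{1}$$

For linear costs, Dreyfus [2] found the structure of optimal policies and Eastman [3] gave a shortest path model. Wolsey and Yaman [4] added fixed costs and determined the convex hulls of three resulting sets. They later treated more general fixed charge sets, again through extended formulations [5]. Bansal and Günlük [6] give algorithms for richer warehouse models, and Morales [7] gives a partial polyhedral description of a storage model with limits on the amounts traded per period.

The purpose of this note is to simplify the proof of the results of [4], for which we know of no shorter proof than the original. That proof starts from the extreme points, builds an integral unit flow formulation and removes the flow variables by Fourier–Motzkin elimination. It has to describe every intermediate projection and show that many of the generated inequalities are redundant. The elimination is then revisited for a second variant.

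We keep the network of [4], but lift each point to a flow instead of projecting the flows. The steps are:

1. to check validity by dividing the stock at level $S$;
2. to construct, for a point satisfying the inequalities, a random stock path with the right expected purchases and sales;
3. to add the binary variables to this path.

One construction serves all three variants. The general method is well known. Bertsimas, Teo and Vohra [8] prove integrality by dependent randomized rounding, Zuckerberg [9] and Bärmann and Schneider [10] develop a geometric form of the same idea, and Faenza and Kaibel [11] simplify the description of orbitopes by lifting points to flows. Our contribution is the rule used in step 2 and its analysis.

### 1.1. Three variants

Binary variables $z_t$ and $w_t$ indicate that the fixed cost of buying and of selling, respectively, is paid in period $t$. The feasible sets are as follows, with each constraint imposed for all $t\in[1,n]$.

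- $X_1$ (fixed costs for buying) consists of the $(x,y,z)$ with (1), $0\le x_t\le Bz_t$, $y_t\ge0$ and $z_t\in\{0,1\}$.
- $X_2$ (fixed costs for buying and selling) consists of the $(x,y,z,w)$ with $(x,y,z)\in X_1$, $y_t\le Bw_t$ and $w_t\in\{0,1\}$.
- $X_3$ (at most one operation per period) consists of the points of $X_2$ with $z_t+w_t\le1$.

Throughout we use the abbreviations

$$\pi_t=\min\{x_t,Dz_t\},\qquad \rho_t=\min\{y_t,Sw_t\}.$$

The following three theorems are due to Wolsey and Yaman [4].

**Theorem 1.** *The set $\operatorname{conv}(X_1)$ is described by (1) and, for $t\in[1,n]$,*

$$x_{1t}\le \pi_{1t}+y_{1t},\tag{2}$$

$$0\le x_t\le Bz_t,\qquad y_t\ge0,\qquad z_t\le1.\tag{3}$$

**Theorem 2.** *The set $\operatorname{conv}(X_2)$ is described by (1) and, for $t\in[1,n]$,*

$$x_{1t}\le\pi_{1t}+\rho_{1t},\qquad y_{1t}\le\rho_{1t}+\pi_{1,t-1},\tag{4}$$

$$0\le x_t\le Bz_t,\qquad 0\le y_t\le Bw_t,\tag{5}$$

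$$z_t\le1,\qquad w_t\le1.\tag{6}$$

**Theorem 3.** *The set $\operatorname{conv}(X_3)$ is described by (5) and, for $t\in[1,n]$,*

$$x_{1t}\le D+y_{1,t-1},\qquad y_{1t}\le S+x_{1,t-1},\tag{7}$$

$$x_{1t}\le\pi_{1t}+\rho_{1,t-1},\qquad y_{1t}\le\rho_{1t}+\pi_{1,t-1},\tag{8}$$

$$z_t+w_t\le1.\tag{9}$$

These systems differ from those printed in [4] only in the way period 1 is written. There, $x_1\le\pi_1$ and $y_1\le\rho_1$ appear in the equivalent forms $x_1\le Dz_1$ and $y_1\le Sw_1$. Also, some instances of (1), (5) and (7) for $t=1$ are omitted, as they follow at once from the other constraints of that period.

The functions $\pi_t$ and $\rho_t$ are concave and piecewise linear, and they occur only on the larger side of inequalities. Hence each system defines a polyhedron. Treating them as variables, bounded above by both terms of the minimum, gives the compact extended formulations of [4].

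Section 2 proves validity and introduces random paths. Section 3 gives the construction and deduces the three theorems. Section 4 contains some remarks.

## 2. Valid inequalities and unit flows

**Proposition 1.** *For $i=1,2,3$, every point of $X_i$ satisfies the system of Theorem $i$.*

**Proof.** Take a point of $X_2$. Only (4) needs proof. By (1), the stock $\sigma$ lies between $0$ and $B$ after every sale and every purchase. Divide it into a lower part $\min\{\sigma,S\}$ and an upper part $(\sigma-S)^+$.

The purchase $x_u$ adds at most $\min\{x_u,D\}=\pi_u$ to the upper part, and hence at least $x_u-\pi_u$ to the lower part. The sale $y_u$ takes at most $\min\{y_u,S\}=\rho_u$ from the lower part, and hence at least $y_u-\rho_u$ from the upper part. The lower part starts full, so after the purchase of period $t$ we have $x_{1t}-\pi_{1t}\le\rho_{1t}$. The upper part starts empty, so after the sale of period $t$ we have $y_{1t}-\rho_{1t}\le\pi_{1,t-1}$. This is (4).

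A point of $X_1$ extends to a point of $X_2$ by setting all $w_t=1$, so (2) follows from (4) and $\rho\le y$.

For a point of $X_3\subseteq X_2$, it remains to check the first inequalities of (7) and (8). If $w_t=0$, then $y_t=\rho_t=0$ and they are the first inequalities of (1) and (4) for $t$. Otherwise $x_t=\pi_t=0$ and they are those for $t-1$, or trivial if $t=1$. $\square$

For the reverse inclusions we use the three-level network of [4]. A *path* is a sequence of stock levels $\sigma_0=S,\sigma_1,\dots,\sigma_n$ with $\sigma_t\in\{0,\sigma_{t-1},B\}$. In period $t$ it buys $\hat x_t=(\sigma_t-\sigma_{t-1})^+$ and sells $\hat y_t=(\sigma_{t-1}-\sigma_t)^+$. These amounts satisfy (1), are at most $B$, and are never both positive. A path that leaves level $S$ does not return to it.

A random path defines a unit flow. We denote the probabilities of the four possible moves in period $t$ as follows.

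| Move | $S\to B$ | $0\to B$ | $S\to0$ | $B\to0$ |
|---|---|---|---|---|
| Trade | buy $D$ | buy $B$ | sell $S$ | sell $B$ |
| Probability | $z^1_t$ | $z^2_t$ | $w^1_t$ | $w^2_t$ |

Let $e_t$, $a_t$ and $f_t$ be the probabilities that $\sigma_t$ equals $0$ (empty), $S$ and $B$ (full). They sum to one, and counting arrivals and departures gives

$$e_t=\sum_{u=1}^t(w^1_u+w^2_u-z^2_u),\qquad f_t=\sum_{u=1}^t(z^1_u+z^2_u-w^2_u).\tag{10}$$

**Remark 1.** A random path defined up to period $t-1$ can be extended to period $t$ with any prescribed nonnegative move probabilities such that

$$z^2_t\le e_{t-1},\qquad w^2_t\le f_{t-1},\qquad z^1_t+w^1_t\le a_{t-1}.$$

Indeed, at each level of positive probability, make each move with conditional probability equal to its prescribed probability divided by that of the level, and otherwise stay.

## 3. Proof of the convex hull results

All three theorems follow from the next statement. Note that it does not assume (6).

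**Theorem 4.** *Let $(x,y,z,w)\in\mathbb R^{4n}$ satisfy (5), (7) and (8), and suppose that $z_t+w_t\le1$ whenever $x_t$ and $y_t$ are both positive. Then there is a random path such that, for $t\in[1,n]$,*

$$\mathbb E\,\hat x_t=x_t,\qquad \mathbb E\,\hat y_t=y_t,\qquad \Pr(\hat x_t>0)\le z_t,\qquad \Pr(\hat y_t>0)\le w_t.\tag{11}$$

**Proof.** We build the path one period at a time. In period $t$ we choose $z^2_t$ and $w^2_t$, and obtain the required expectations by setting

$$z^1_t=\frac{x_t-Bz^2_t}{D},\qquad w^1_t=\frac{y_t-Bw^2_t}{S}.\tag{12}$$

The pair $(z^2_t,w^2_t)$ is chosen in the rectangle

$$\frac{x_t-\pi_t}{S}\le z^2_t\le\min\Big\{\frac{x_t}{B},e_{t-1}\Big\},\qquad \frac{y_t-\rho_t}{D}\le w^2_t\le\min\Big\{\frac{y_t}{B},f_{t-1}\Big\}.\tag{13}$$

Its *lower corner* is given by the two lower bounds and its *upper corner* by the two upper bounds. At every point of the rectangle the four move probabilities are nonnegative, and

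$$z^1_t+z^2_t=\frac{x_t-Sz^2_t}{D}\le\frac{\pi_t}{D}\le z_t,\qquad w^1_t+w^2_t=\frac{y_t-Dw^2_t}{S}\le\frac{\rho_t}{S}\le w_t.\tag{14}$$

By Remark 1, a point of the rectangle therefore gives an extension satisfying (11), provided that

$$z^1_t+w^1_t\le a_{t-1}.\tag{15}$$

We use the following rule.

> Take the lower corner if it satisfies (15). Otherwise take a point of the rectangle at which (15) holds with equality.

In the second case $a_t=0$, and level $S$ has probability zero from then on.

Suppose that the rule has been followed in all periods before $t$. We show that it can be followed in period $t$. Write $e,a,f$ for $e_{t-1},a_{t-1},f_{t-1}$. The expected stock after period $t-1$ is $S+x_{1,t-1}-y_{1,t-1}=Sa+Bf$, so (7) says that

$$x_t\le Be+Da,\qquad y_t\le Bf+Sa.\tag{16}$$

*The rectangle is nonempty.* By (5) we have $\pi_t\ge Dx_t/B$ and $\rho_t\ge Sy_t/B$. So the lower bounds in (13) are at most $x_t/B$ and $y_t/B$, and it remains to compare them with $e$ and $f$. If $a=0$, then (16) gives $x_t/B\le e$ and $y_t/B\le f$, which suffices. If $a>0$, then the lower corner was taken in every period $u<t$, so

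$$Sz^2_u=x_u-\pi_u,\quad Dw^2_u=y_u-\rho_u,\quad D(z^1_u+z^2_u)=\pi_u,\quad S(w^1_u+w^2_u)=\rho_u.$$

Substituting in (10) and using (8), we obtain the required bounds:

$$Se=\rho_{1,t-1}-(x_{1,t-1}-\pi_{1,t-1})\ge x_t-\pi_t,$$

$$Df=\pi_{1,t-1}-(y_{1,t-1}-\rho_{1,t-1})\ge y_t-\rho_t.$$

*The upper corner satisfies (15).* At this corner, (12) and (16) give

$$z^1_t=\frac{(x_t-Be)^+}{D}\le a,\qquad w^1_t=\frac{(y_t-Bf)^+}{S}\le a.$$

So (15) holds if either number is zero. If both are positive, then $x_t,y_t>0$, $z^2_t=e$ and $w^2_t=f$, and (14) gives

$$z^1_t+w^1_t\le z_t+w_t-e-f\le1-e-f=a.$$

Finally, if the lower corner violates (15), then by continuity (15) holds with equality at some point of the segment joining the two corners. Thus the rule can always be followed. $\square$

By Proposition 1, it remains to show that a point satisfying the system of Theorem $i$ lies in $\operatorname{conv}(X_i)$. We exhibit it as the mean of a random vector taking finitely many values, all in $X_i$. We may assume that the probability space carries a uniform random number independent of the path, so that every event has subevents of any smaller probability.

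### Proof of Theorem 3

Let $(x,y,z,w)$ satisfy (5) and (7)–(9), and take the random path of Theorem 4. For each $t$, the events $\{\hat x_t>0\}$ and $\{\hat y_t>0\}$ are disjoint and have probabilities at most $z_t$ and $w_t$. As $z_t+w_t\le1$, they can be enlarged to disjoint events of probabilities exactly $z_t$ and $w_t$. Let $\hat z_t$ and $\hat w_t$ be the indicators of the enlarged events. Then $(\hat x,\hat y,\hat z,\hat w)$ lies in $X_3$ and has mean $(x,y,z,w)$. $\square$

### Proofs of Theorems 1 and 2

First let $(x,y,z,w)$ satisfy (1), (4) and (5). Split each period $t$ into a selling period $2t-1$ with data $(0,y_t,0,w_t)$ and a buying period $2t$ with data $(x_t,0,z_t,0)$. The resulting point on $2n$ periods satisfies (5). It also satisfies (7) and (8):

- In period $2t$ these are exactly (1) and (4) for $t$.
- In period $2t-1$ the inequalities on sales repeat those of period $2t$. The inequalities on purchases repeat those of period $2t-2$, or are trivial if $t=1$.

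No new period has both a purchase and a sale, so Theorem 4 applies. Its path almost surely sells only in odd periods and buys only in even periods, because the other amounts are nonnegative with mean zero. Merging the periods again gives a random $(\hat x,\hat y)$, with entries between $0$ and $B$, that satisfies (1) and (11).

For Theorem 2 we also have (6). Enlarge $\{\hat x_t>0\}$ and $\{\hat y_t>0\}$ to events of probabilities $z_t$ and $w_t$, not necessarily disjoint, and let $\hat z_t$ and $\hat w_t$ be their indicators. Then $(\hat x,\hat y,\hat z,\hat w)$ lies in $X_2$ and has mean $(x,y,z,w)$.

For Theorem 1, let $(x,y,z)$ satisfy (1)–(3) and set $w_t=y_t/S$, which may exceed one. Then (5) holds and $\rho=y$, so (4) reduces to (2) and $\pi_{1,t-1}\ge0$. The construction of $(\hat x,\hat y)$ did not use (6), so it still applies. Define $\hat z$ as before, using $z_t\le1$. Then $(\hat x,\hat y,\hat z)$ lies in $X_1$ and has mean $(x,y,z)$. $\square$

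## 4. Final remarks

The proof explains the role of the inequalities (8), which are identified in [4] as flow cover inequalities. As long as level $S$ has positive probability, they say that the warehouse is empty often enough for the unavoidable purchases of size $B$, and full often enough for the unavoidable sales of size $B$. Once level $S$ has been left with certainty, the stock constraints (7) suffice.

The structure of the extreme points, which goes back to Dreyfus [2] and is the starting point of [4], comes out here as a consequence. For example, an extreme point of $\operatorname{conv}(X_3)$ must be one of the values of the random vector that represents it, so it has $s_t\in\{0,s_{t-1},B\}$ for all $t$.

The construction is also an algorithm. Each period requires two corners of a rectangle and at most one linear equation in one unknown. Hence the unit flow of Theorem 4 is found with $O(n)$ arithmetic operations.
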